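# Near-Minimax Reconstruction for Compressed Recursive Least Squares with Well-Conditioned Sparse Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Compressed recursive least squares with forgetting factor (FFLS) maps $k$-sparse regressors from dimension $m$ to dimension $d$, and stores an estimate and a gain matrix. We ask how accurately this state determines an $s$-sparse parameter. Suppose that the weighted Gram matrix of the regressors is well conditioned with known bounds, the sensing matrix is independent of the data, $m$ is large, $2\le s\le k\le m^{0.9}$ and $d\le m/20$. We determine the noise-free minimax relative error, over all random sensing matrices and all reconstruction maps, within a factor $O(\sqrt{\log m})$. For $k=3s$ it is $\min\{1,\,sm/d^2+\sqrt{s/d}\}$ up to logarithmic factors, so it changes regime near $d=\sqrt{sm}$ and again near $d=s^{1/3}m^{2/3}$. The upper bound extends to noisy, time-varying systems with dependent signals. It uses an exhaustive search, which can be replaced by a polynomial-time procedure at the cost of a factor $O(\sqrt k(\log\log m)^2)$.

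**Keywords:** Sparse system identification, compressive sensing, recursive least squares, forgetting factor, minimax error, factor width

## 1. INTRODUCTION

The cost of the FFLS algorithm is dominated by its gain matrix, whose size is quadratic in the number of parameters. For sparse systems, one remedy is to compress the regressors, run the filter in a low dimension, and then reconstruct the parameter. This scheme was analyzed for least mean squares by Xie and Guo (2020), for least squares by Gan and Liu (2022), for FFLS by Chen et al. (2023), and for the Kalman filter by Li et al. (2024).

The bound of Chen et al. (2023), which builds on Guo (1994), contains a compression error proportional to the norm of the parameter. This term remains when there is no noise and no parameter variation. Their reconstruction uses the compressed estimate only, although the gain matrix is itself a compressed measurement of the regressors. This suggests a question: *what is the smallest compression error attainable from the whole state of the filter, and how much does sparsity of the regressors reduce it?*

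Related work does not appear to answer it. Mai et al. (2023) obtain optimal sketches for sparse regression, but compress the samples rather than the coordinates. With compressed coordinates, Kasiviswanathan and Rudelson (2018) bound the prediction error, and Tai et al. (2018) recover the weights of a regularized classifier. Vayer et al. (2023) recover sparse precision matrices from rank-one measurements. Closest to our problem, Dasarathy et al. (2015) recover a matrix $R$ with $\Delta$ nonzero entries per row and column from $MRM^T$, where $M$ has $O(\sqrt{\Delta m}\log m)$ rows. However, the Gram matrix of sparse regressors and its inverse can both be dense.

We answer the question for well-conditioned Gram matrices and sensing matrices independent of the data. Write $L=\log m$ and

$$
\psi=\sqrt{\frac{sL}{d}}+\frac{\sqrt{smL}}{d}\min\Big\{1,\frac{\sqrt{kmL}}{d}\Big\}. \tag{1}
$$

For large $m$, $2\le s\le k\le m^{0.9}$ and $d\le m/20$, the minimax relative error lies between constant multiples of $\min\{1,\psi\}/\sqrt L$ and $\min\{1,\psi\}$. Up to logarithms, sparsity of the regressors therefore starts to matter at $d=\sqrt{km}$. The error then falls as $d^{-2}$ until $d=k^{1/3}m^{2/3}$, and as $d^{-1/2}$ afterwards. We also show that reconstruction from the compressed estimate alone has constant worst-case error throughout this range of $d$.

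Several ingredients are borrowed. A nonlinear approximation followed by a randomized linear correction appears in Heinrich (1992), and Pagh (2013) bounds entrywise sketching errors by a Frobenius norm. Our convex program is modeled on Candès and Tao (2007) and Belloni et al. (2011). Hiding a sparse signal in Gaussian noise is a standard lower bound method (Price and Woodruff, 2011). Here the difficulty is to generate such noise with sparse regressors, in a way that works against every sensing matrix.

Section 2 collects notation and tools. Section 3 defines the minimax error and the algorithm, and Section 4 proves the bounds. Section 5 gives two examples, and Section 6 lists what remains open.

## 2. PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The vectors $e_i$ form the standard basis, $M_i=Me_i$, and $I_S$ is the projector onto the coordinates in $S$. For a vector $g$ and a matrix $H$, let

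$$
\|g\|_{(s)}=\max_u u^Tg,\qquad \|H\|_{(s)}=\max_{u,v}u^THv,
$$

where $u,v$ range over $s$-sparse unit vectors. The letters $c,C$ denote positive absolute constants, which may change between occurrences unless they carry a numerical subscript. Throughout, $m$ exceeds an absolute constant and $2\le s\le k\le m^{0.9}$.

**Definition 1.** Let $\mathcal W_k$ be the convex cone generated by the matrices $\varphi\varphi^T$ with $\varphi\in\mathbb R^m$ being $k$-sparse, and let

$$
\mathcal R_k=\{R\in\mathcal W_k:\ \tfrac12I\preceq R\preceq2I\}.
$$

The cone $\mathcal W_k$ consists of the matrices of factor width at most $k$ (Boman et al., 2005). It is closed, since its elements of trace one form the convex hull of a compact set.

### 2.2 Random matrix tools

We use the following standard facts (Vershynin, 2018).

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$.
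- A standard Gaussian $p\times q$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le\sqrt p+\sqrt q$.
- (Sudakov) A set $\mathcal N$ that is $\rho$-separated in Frobenius norm satisfies $\rho\sqrt{\log|\mathcal N|}\le C\,\mathbb E\sup_{Y\in\mathcal N}\langle\Gamma,Y\rangle$.

**Lemma 1.** (Laurent and Massart, 2000) Let $Z=\sum_ia_i\gamma_i^2$, with $a_i\ge0$ and independent standard Gaussian $\gamma_i$. Each of the events

$$
Z<\|a\|_1-2\|a\|\sqrt x,\qquad Z>\|a\|_1+2\|a\|\sqrt x+2\|a\|_\infty x
$$

has probability at most $e^{-x}$.

**Lemma 2.** (Cohen et al., 2015, Lemma 1) Let $M\in\mathbb R^{d\times m}$ and $\omega>0$. There are weights $\pi_v\in[0,1]$, at most $d/\omega$ of them different from one, such that the columns $\pi_vM_v$ have leverage scores at most $\omega$. That is, for some matrix $F$ and vectors $f_v$ of dimension at most $d$,

$$
\pi_vM_v=Ff_v,\qquad \sum_{v=1}^mf_vf_v^T=I,\qquad \|f_v\|^2\le\omega. \tag{2}
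$$

**Lemma 3.** (Tropp, 2011, Theorem 2.2) Let $f_v$ satisfy (2), and let $V$ be a uniformly random set of $\lceil m/2\rceil$ indices. Then $\sum_{v\in V}f_vf_v^T\succeq I/4$ with probability at least $1-de^{-1/(16\omega)}$.

## 3. PROBLEM FORMULATION

### 3.1 System model

The observations obey

$$
y_t=\varphi_t^T\theta_t+w_t,
$$

where $\varphi_t\in\mathbb R^m$ is $k$-sparse and $\theta_t$ is $s$-sparse. Chen et al. (2023) take $k=3s$. Given $M\in\mathbb R^{d\times m}$, $\alpha\in(0,1)$, $P_0\succ0$ and $\hat\zeta_0$, their filter can be written, with $\phi_t=M\varphi_t$, as

$$
P_{t+1}^{-1}=\alpha P_t^{-1}+\phi_t\phi_t^T,\qquad
P_{t+1}^{-1}\hat\zeta_{t+1}=\alpha P_t^{-1}\hat\zeta_t+\phi_ty_t. \tag{3}
$$

Define

$$
R_t=\sum_{j<t}\alpha^{t-1-j}\varphi_j\varphi_j^T,\qquad
\xi_t=\sum_{j<t}\alpha^{t-1-j}\varphi_j\big(w_j+\varphi_j^T(\theta_j-\theta_t)\big).
$$

Iterating (3) shows that knowing the state $(P_t,\hat\zeta_t)$ is equivalent to knowing

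$$
\begin{aligned}
P_t^{-1}-\alpha^tP_0^{-1}&=MR_tM^T,\\
P_t^{-1}\hat\zeta_t-\alpha^tP_0^{-1}\hat\zeta_0&=M(R_t\theta_t+\xi_t).
\end{aligned} \tag{4}
$$

The compression error is what remains when $\xi_t=0$.

**Definition 2.** A *scheme* consists of a random matrix $M\in\mathbb R^{d\times m}$ and a measurable map $\mathcal D$. It has *accuracy* $\varepsilon$ if, for every $R\in\mathcal R_k$ and every $s$-sparse $\theta$,

$$
\mathbb P\big\{\|\mathcal D(M,MRM^T,MR\theta)-\theta\|\le\varepsilon\|\theta\|\big\}\ge0.9 .
$$

The *minimax error* $\varepsilon^*$ is the infimum of the accuracies of all schemes.

The zero map gives $\varepsilon^*\le1$. Adding zero rows to $M$ shows that $\varepsilon^*$ is nonincreasing in $d$.

**Remark 1.** Every instance in Definition 2 comes from a system. By Carathéodory's theorem, $R\in\mathcal R_k$ is a sum of $h=m(m+1)/2$ terms $\varphi\varphi^T$ with $k$-sparse $\varphi$. Rescale these vectors so that $R_h=R$, and repeat them periodically. At each positive multiple $t$ of $h$, the matrix $R_t$ is then a known multiple of $R$. So lower bounds on $\varepsilon^*$ apply at arbitrarily late times, for every $\alpha$, with a constant parameter, no noise and persistent excitation.

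### 3.2 Reconstruction algorithm

We keep the recursion (3) and change only the reconstruction. Fix a time $t$.

**Assumption 1.** The entries of $M$ are independent $N(0,1/d)$ variables, and $M$ is independent of $\{\varphi_j,\theta_j,w_j\}$.

**Assumption 2.** For known $\mu>0$ and $\kappa\ge1$, we have $\mu I\preceq R_t\preceq\kappa\mu I$.

**Remark 2.** The signals may be dependent and nonstationary. Assumption 2 concerns the original regressors, unlike the compressed excitation condition of Chen et al. (2023). That condition alone cannot identify the parameter, since it allows all regressors to vanish on its support.

For an integer $J$ specified below, put $n=\lfloor d/(2J+2)\rfloor$. Take disjoint groups of $n$ rows of $\sqrt{d/n}\,M$ and call them $A_0,B_0,\dots,A_J,B_J$. Set

$$
R=\frac{R_t}{\kappa\mu},\qquad g=\frac{R_t\theta_t+\xi_t}{\kappa\mu}.
$$

Then $R$ belongs to $\mathcal K=\{Y\in\mathcal W_k:\|Y\|\le1\}$. By (4), the state determines $A_jRB_j^T$ and $A_jg$. For any matrix $Y$ it therefore determines

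$$
\mathcal C_j(Y)=Y+A_j^TA_j(R-Y)B_j^TB_j .
$$

Let $\rho=8\sqrt n+C_1m\sqrt{kL}/n$, and fix in advance a maximal $\rho$-separated subset $\mathcal N$ of $\mathcal K$ in Frobenius norm. The constants $C_0$ and $C_1$ are chosen in Lemmas 4 and 5.

---

**Algorithm 1** Reconstruction from the state of compressed FFLS

**Input:** $M$, $P_t$, $\hat\zeta_t$. **Output:** $\hat\theta_t$.

**Step 1.** Pilot estimate, in one of two versions.

*Search version* ($J=1$). If $d^2\le kmL$, set $\hat R=0$. Otherwise let $\hat R$ minimize $\|A_0(R-Y)B_0^T\|_F$ over $Y\in\mathcal N$.

*Thresholding version* ($J=\lceil\log_2L\rceil$). Set $\hat R_0=0$ and $F_0=\sqrt m$. For $j=0,\dots,J-1$, put

$$
\tau_j=C_0\sqrt{L/n}\,(1+F_j/\sqrt n),\qquad F_{j+1}=\sqrt{3km\tau_j}.
$$

Set to zero the entries of $\mathcal C_j(\hat R_j)$ of modulus at most $2\tau_j$. Let $\hat R_{j+1}$ be the Frobenius projection of the result onto $\{0\preceq Y\preceq I\}$. Finally set $\hat R=\hat R_J$.

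**Step 2.** Correction: $\tilde R=\mathcal C_J(\hat R)$ and $\tilde g=A_J^TA_Jg$.

**Step 3.** Convex program:

$$
\hat\theta_t\in\arg\min_x\Big\{\|\tilde Rx-\tilde g\|_{(s)}+\frac{\|x\|_1}{16\kappa\sqrt s}\Big\}. \tag{5}
$$

---

## 4. ERROR ANALYSIS

### 4.1 Upper bounds

The next three lemmas treat the correction, the search and the convex program. In the first two, $A$ and $B$ are independent $n\times m$ matrices with independent $N(0,1/n)$ entries.

**Lemma 4.** Let $r\ge1$ be an integer with $n\ge8rL$, and fix $H$ and $g$. With probability at least $1-m^{-2}$,

$$
\begin{aligned}
\|A^TAHB^TB-H\|_{(r)}&\le C_0\sqrt{rL/n}\,\big(\|H\|+\|H\|_F/\sqrt n\big),\\
\|A^TAg-g\|_{(r)}&\le C_0\sqrt{rL/n}\,\|g\|.
\end{aligned}
$$

**Proof.** Put $x=8rL\le n$. For fixed $u,z$, Lemma 1 and polarization give

$$
|u^T(A^TA-I)z|\le4\sqrt{x/n}\,\|u\|\|z\| \tag{6}
$$

except with probability $4e^{-x}$.

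Fix unit vectors $u,v$. Given $Bv$, the vector $B^TBv$ has the law of

$$
\|Bv\|^2v+\|Bv\|(I-vv^T)\gamma/\sqrt n,
$$

where $\gamma$ is standard Gaussian. Except with probability $2e^{-x}$, we have $\|Bv\|^2\le5$ and $\|H(I-vv^T)\gamma\|\le\|H\|_F+\sqrt{2x}\|H\|$. In that case

$$
\|HB^TBv\|\le9\big(\|H\|+\|H\|_F/\sqrt n\big).
$$

Apply (6) to $u^T(A^TA-I)g$ and to both terms of

$$
u^T(A^TAHB^TB-H)v=u^T(A^TA-I)HB^TBv+(H^Tu)^T(B^TB-I)v,
$$

conditioning on $B$ for the first term.

Now take a $1/4$-net of the unit sphere on each support of size $r$. These nets contain at most $(9m)^r\le m^{2r}$ vectors in total, and restricting to them reduces either norm by at most a factor two. A union bound gives failure probability at most $14m^{4r}e^{-x}\le m^{-2}$. ■

**Lemma 5.** Fix $R\in\mathcal K$, and let $\hat R$ minimize $\|A(R-Y)B^T\|_F$ over $\mathcal N$. If $C_1$ is large enough, then $\|R-\hat R\|_F\le60\rho$ with probability at least $1-e^{-n^2/4}-2e^{-n/2}$.

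**Proof.** Each $Y\in\mathcal K$ equals $\sum_ia_i\varphi_i\varphi_i^T$ with $k$-sparse unit vectors $\varphi_i$, $a_i\ge0$ and $\sum_ia_i\le m$. Hence

$$
\mathbb E\sup_{Y\in\mathcal K}\langle\Gamma,Y\rangle\le m\,\mathbb E\|\Gamma\|_{(k)}\le Cm\sqrt{kL},
$$

where the last step uses the nets in the proof of Lemma 4. Sudakov's inequality gives $\log|\mathcal N|\le n^2/4$ for large $C_1$.

We claim that if $\|H\|\le1$ and $f=\|H\|_F^2\ge64n$, then

$$
\mathbb P\{\|AHB^T\|_F\le\|H\|_F/15\}\le e^{-n^2/2}. \tag{7}
$$

Let $\gamma_i^T$ be the rows of $\sqrt nB$, and put $x_i=H\gamma_i$. Let $\Pi_i$ project onto the orthogonal complement of $x_1,\dots,x_{i-1}$, and set $\lambda=4e^4/f$. Gaussian integration and the rank-one determinant formula give

$$
\mathbb E_A\,e^{-\lambda n^2\|AHB^T\|_F^2/2}
=\det\Big(I+\lambda\sum_ix_ix_i^T\Big)^{-n/2}
\le\prod_{i=1}^n(1+\lambda\|\Pi_ix_i\|^2)^{-n/2}.
$$

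We have $\|\Pi_iH\|\le1$ and $\|\Pi_iH\|_F^2\ge f-n\ge f/2$. By Lemma 1, given the earlier vectors, $\|\Pi_ix_i\|^2<f/4$ has probability at most $e^{-f/32}\le e^{-2n}$. So each factor has conditional expectation at most $2e^{-2n}\le e^{-n}$, and the product has expectation at most $e^{-n^2}$. Markov's inequality bounds the probability of $\lambda\|AHB^T\|_F^2\le1$ by $e^{-n^2/2}$. This proves (7), because $2e^2<15$.

For $Y\in\mathcal N$ we have $\|R-Y\|\le1$. Thus, except with probability $e^{-n^2/4}$, every $Y\in\mathcal N$ satisfies

$$
\|R-Y\|_F\le\max\{8\sqrt n,\ 15\|A(R-Y)B^T\|_F\}.
$$

By maximality, some $Y_0\in\mathcal N$ has $\|R-Y_0\|_F\le\rho$. Gaussian concentration, applied to $B$ and then to $A$, gives $\|A(R-Y_0)B^T\|_F\le4\rho$ except with probability $2e^{-n/2}$. The minimizer obeys the same bound, and the lemma follows. ■

**Lemma 6.** Suppose $R\succeq\kappa^{-1}I$ and $\eta=\|\tilde R-R\|_{(s)}\le1/(32\kappa)$. For every $s$-sparse $\theta$, any solution $\hat\theta$ of (5) satisfies

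$$
\|\hat\theta-\theta\|\le32\kappa\|\tilde R\theta-\tilde g\|_{(s)} .
$$

**Proof.** Let $\delta=\hat\theta-\theta$, $\nu=1/(16\kappa)$ and $S=\operatorname{supp}\theta$. If the conclusion fails, optimality and the triangle inequality give

$$
\|\tilde R\delta\|_{(s)}+\nu\|\delta_{S^c}\|_1/\sqrt s
\le2\|\tilde R\theta-\tilde g\|_{(s)}+\nu\|\delta\|<2\nu\|\delta\| .
$$

Split $\delta$ into $\delta_S$ and successive groups of $s$ entries of $\delta_{S^c}$, in decreasing order of modulus. The norms of these pieces sum to at most $2\|\delta\|+\|\delta_{S^c}\|_1/\sqrt s\le4\|\delta\|$. Therefore

$$
\kappa^{-1}\|\delta\|^2\le\delta^T\tilde R\delta+16\eta\|\delta\|^2<(8\nu+16\eta)\|\delta\|^2\le\kappa^{-1}\|\delta\|^2,
$$

a contradiction. ■

**Theorem 1.** Let Assumptions 1 and 2 hold. Put $\chi=\psi$ for the search version of Algorithm 1, and

$$
\chi=(\log L)^2\Big(\sqrt{\frac{sL}{d}}+\frac{k\sqrt s\,mL}{d^2}\Big)
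$$

for the thresholding version. If $\kappa\chi\le c$, then with probability at least $1-1/m$,

$$
\|\hat\theta_t-\theta_t\|\le C\kappa\chi\|\theta_t\|+64\|\xi_t\|/\mu . \tag{8}
$$

**Proof.** Condition on the signals. For small $c$, the hypothesis implies $n\ge8sL$. In both versions $H=R-\hat R$ has norm at most one and is independent of $A_J,B_J$. By Lemma 4,

$$
\eta=\|\tilde R-R\|_{(s)}\le C_0\sqrt{sL/n}\,(1+\|H\|_F/\sqrt n). \tag{9}
$$

In the search version, $\|H\|_F\le\sqrt m$ if $d^2\le kmL$. Otherwise Lemma 5 gives $\|H\|_F\le60\rho$. In either case $\eta\le C\psi$.

For the thresholding version, we show by induction that $\|R-\hat R_j\|_F\le F_j$. This holds for $j=0$. If it holds for $j$, Lemma 4 with $r=1$ bounds all entries of $\mathcal C_j(\hat R_j)-R$ by $\tau_j$. After thresholding, the error in entry $(a,b)$ is at most $\min\{|R_{ab}|,3\tau_j\}$. Sparsity of the regressors gives

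$$
\sum_{a,b}|R_{ab}|\le k\operatorname{tr}R\le km .
$$

The squared Frobenius error is thus at most $3km\tau_j=F_{j+1}^2$, and projection does not increase it.

Put $Z=\sqrt n+6C_0km\sqrt L/n$ and $z_j=\max\{1,F_j/Z\}$. The definition of $F_{j+1}$ gives $z_{j+1}\le\sqrt{z_j}$. Since $z_0\le\sqrt m$ and $2^J\ge L$, we get $F_J\le2Z$. So (9) again gives $\eta\le C\chi$.

Finally, with $\xi=\xi_t/(\kappa\mu)$, Lemma 4 yields

$$
\|\tilde R\theta_t-\tilde g\|_{(s)}\le\eta\|\theta_t\|+\|\xi\|+C_0\sqrt{sL/n}\,(\|\theta_t\|+\|\xi\|)
\le C\chi\|\theta_t\|+2\|\xi\|.
$$

Lemma 6 now gives (8). The failure probabilities sum to less than $1/m$. ■

**Remark 3.** The uncompressed weighted least squares estimate has error $R_t^{-1}\xi_t$, and the last term of (8) is at most $64\kappa$ times its norm. The search is needed only when $d^2>kmL$. In that range the thresholding version, which runs in polynomial time, has $\chi\le\sqrt k(\log L)^2\psi$.

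### 4.2 Lower bounds

From now on $M$ has an arbitrary distribution. Both lower bounds use instances in which $R\theta$ is a coordinate vector, so that the remaining entries of $\theta$ must be read from the gain matrix.

**Lemma 7.** Let $S$ have at most $s-1$ elements. Let $X\in\mathbb R^{m\times m}$ be supported on $S\times S^c$, with $\|X\|\le1/4$. Then

$$
R(X)=(I-X)^T(I-X)\in\mathcal R_k .
$$

For $j\notin S$, the vector $\theta=e_j+Xe_j$ is $s$-sparse, $\|\theta\|\le1.04$, and $R(X)\theta=e_j$.

**Proof.** The eigenvalues of $R(X)$ lie in $[9/16,25/16]$. The claims about $\theta$ follow from the support and norm of $X$, with $X^2=0$ and $X^Te_j=0$. It remains to show that $R(X)\in\mathcal W_k$.

Consider a nonzero row $x=X^Te_l$, with support $Q\subset S^c$. Let $Y$ equal $\|x\|^2e_a/x_a$ with probability $x_a^2/\|x\|^2$, for $a\in Q$. Let $\bar Y$ be the mean of $k-1$ independent copies of $Y$. Then $\varphi=e_l-\bar Y$ is $k$-sparse, and

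$$
\mathbb E\varphi\varphi^T=(e_l-x)(e_l-x)^T+\frac{\|x\|^2I_Q-xx^T}{k-1}.
$$

Moreover,

$$
\|x\|^2I_Q+xx^T=\frac12\sum_{a,b\in Q}(x_be_a+x_ae_b)(x_be_a+x_ae_b)^T\in\mathcal W_2 .
$$

Hence $(e_l-x)(e_l-x)^T+\frac{2\|x\|^2}{k-1}I_{S^c}\in\mathcal W_k$, and this is also true for a zero row. Now

$$
R(X)=I_{S^c}+\sum_{l\in S}(e_l-X^Te_l)(e_l-X^Te_l)^T,
$$

and the term $I_{S^c}$ supplies the required diagonal because $2\|X\|_F^2/(k-1)\le1/8$. ■

The first obstruction comes from a few coordinates that are weakly correlated with many others.

**Theorem 2.** If $d\le m/20$, then $\varepsilon^*\ge c\min\{1,\sqrt{s/d}\}$.

**Proof.** By monotonicity we may assume $d\ge s$. Put $r=s-1$, $S=\{1,\dots,r\}$, $q=10d$ and $\sigma=1/(80\sqrt q)$. Independently of $M$, choose a uniform $q$-subset $Q$ of $S^c$ and a uniform $j\in Q$. Let $X$ have independent $N(0,\sigma^2)$ entries on $S\times Q$ and zeros elsewhere.

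Since $\mathbb E\|X\|\le1/40$, Lemma 7 applies with probability at least $0.9$. A scheme of accuracy $\varepsilon$, run on $R(X)$ and $\theta=e_j+Xe_j$, thus has error at most $1.04\varepsilon$ with probability at least $0.81$.

The input of the scheme is a function of $M$, $j$ and $XM^T$. Let $\Pi$ project onto the row space of $MI_Q$. Given $M,Q,j$ and $XM^T$, the vector $Xe_j$ is Gaussian with covariance $\sigma^2(1-\Pi_{jj})I_S$. Since $\operatorname{tr}\Pi\le d$, the event $\Pi_{jj}>1/2$ has probability at most $1/5$.

Among balls of a given radius, an isotropic Gaussian gives the largest mass to the one centered at its mean. Writing $Z_r$ for a chi-square variable with $r$ degrees of freedom, we obtain

$$
\mathbb P\{\|\hat\theta-\theta\|\le\sigma\sqrt r/10\}
\le\tfrac15+\mathbb P\{Z_r\le r/50\}\le\tfrac15+(e/50)^{r/2}<\tfrac12 .
$$

Therefore $1.04\varepsilon>\sigma\sqrt r/10$. ■

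The second obstruction comes from regressors that do not meet the support of the parameter. They contribute nothing to the output, but mask the useful part of the gain matrix.

**Theorem 3.** Let $b$ be an integer with $1\le b\le k/2$. If $\sqrt{bmL}\le d\le m/(3200L)$, then

$$
\varepsilon^*\ge c\min\big\{1,\ m\sqrt{sbL}/d^2\big\}.
$$

**Proof.** *Step 1: a random instance.* Put

$$
r=s-1,\quad p=\lceil m/2\rceil,\quad q=\lfloor(m-p-1)/r\rfloor,\quad N=\lceil(800d/b)^2\rceil .
$$

Note that $q\ge m^{0.1}/3$ and $b\le d$. All choices below are independent of $M$.

Choose uniformly at random disjoint index sets $V,\{i\},Q_1,\dots,Q_r$, with $|V|=p$ and $|Q_a|=q$. Choose $j_a\in Q_a$ uniformly and independently. Let $x=\tau\sum_ae_{j_a}$, where $\tau\le1/(4\sqrt r)$ is fixed in Step 5.

For $l\ge1$, choose independent uniform $b$-subsets $S_l,S_l'$ of $V$. Let $\Gamma_l$ have independent standard Gaussian entries on $S_l\times S_l'$ and zeros elsewhere. With $\beta_l=\lceil l/N\rceil^{-2}$ and $\sigma=c_1m\sqrt b/d^2$, define

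$$
W=\sigma\sum_{l\ge1}\beta_l(\Gamma_l+\Gamma_l^T),\qquad R=R(xe_i^T)+W,\qquad\theta=e_i+x .
$$

The series converges almost surely, since $\sum_l\beta_l\le2N$. As $W\theta=0$, Lemma 7 gives $R\theta=e_i$.

*Step 2: the instance is admissible.* For $v\in V$, let

$$
\Lambda_v=b^{-1/2}\sum_l\beta_l\|\Gamma_l\|\,\mathbf 1\{v\in S_l\cup S_l'\}.
$$

Gaussian concentration gives $\mathbb Ee^{\|\Gamma_l\|/\sqrt b}\le C$. Since $e^{\beta u}-1\le\beta(e^u-1)$ for $\beta\in[0,1]$,

$$
\mathbb Ee^{\Lambda_v}\le\prod_l(1+Cb\beta_l/p)\le e^{Cd^2/(bm)} .
$$

Also $L\le d^2/(bm)$. A union bound therefore gives $\max_v\Lambda_v\le Cd^2/(bm)$ with probability at least $0.99$. For small $c_1$, on this event,

$$
D=2\sigma\sqrt b\sum_{v\in V}\Lambda_ve_ve_v^T\preceq\tfrac12I_V .
$$

The matrices $2\|\Gamma_l\|I_{S_l\cup S_l'}\pm(\Gamma_l+\Gamma_l^T)$ are positive semidefinite and involve at most $2b\le k$ coordinates. Summing them with weights $\sigma\beta_l$ shows that $D\pm W\in\mathcal W_k$. Hence $\|W\|\le1/2$ and $I_V+W\in\mathcal W_k$.

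The matrix $R$ is block diagonal. Its block on $V$ is $I_V+W$, and its other block is a principal submatrix of $R(xe_i^T)$. By Lemma 7, $R\in\mathcal R_k$ with probability at least $0.99$.

*Step 3: covariance of the compressed noise.* Condition on $M$ and apply Lemma 2 with $\omega=100d/m$. Write $\Phi_S=\sum_{v\in S}f_vf_v^T$. By Lemma 3 and the upper bound on $d$, the event $\mathcal E=\{\Phi_V\succeq I/4\}$ has probability at least $0.99$. Put

$$
\Sigma=\sum_l\beta_l^2\,\Phi_{S_l}\otimes\Phi_{S_l'} .
$$

We claim that, on $\mathcal E$,

$$
\mathbb E[\operatorname{tr}\Sigma^{-1}\mid V]\le Cm^2. \tag{10}
$$

For a uniform $b$-subset $S$ of $V$, we have $\mathbb E\Phi_S=(b/p)\Phi_V$ and

$$
\mathbb E\Phi_S^2\preceq\frac bp\,\omega\Phi_V+\frac{b^2}{p^2}\Phi_V^2\preceq\frac{2b\omega}{p}\Phi_V .
$$

Obtain $\bar\Phi_S$ by truncating the eigenvalues of $\Phi_S$ at $\omega$. The inequality $\min\{u,\omega\}\ge u-u^2/(4\omega)$ gives $\mathbb E\bar\Phi_S\succeq bI/(8m)$. Thus the independent matrices $Y_l=\omega^{-2}\bar\Phi_{S_l}\otimes\bar\Phi_{S_l'}$ satisfy

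$$
0\preceq Y_l\preceq I,\qquad\mathbb EY_l\succeq I/N,\qquad\Sigma\succeq\omega^2\sum_l\beta_l^2Y_l .
$$

By convexity, $\mathbb Ee^{-uY_l}\preceq\exp(-(1-e^{-u})/N)\,I$ for $u\ge0$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ one summand at a time, and pass to the limit. Each value $h^{-4}$ occurs $N$ times among the $\beta_l^2$, so

$$
\mathbb E\operatorname{tr}e^{-u\sum_l\beta_l^2Y_l}
\le d^2\exp\Big(-\sum_{h\ge1}(1-e^{-u/h^4})\Big)
\le d^2e^{-\lfloor u^{1/4}\rfloor/2}.
$$

Integration over $u>0$ gives $\mathbb E\operatorname{tr}(\sum_l\beta_l^2Y_l)^{-1}\le Cd^2$. This proves (10), including almost sure invertibility.

*Step 4: the noise can imitate a signal entry.* On $\mathcal E$, let

$$
\Delta_{ij}=(f_i\otimes f_j)^T\Sigma^{-1}(f_i\otimes f_j).
$$

By (2), the sum of these numbers over all ordered pairs is $\operatorname{tr}\Sigma^{-1}$. Given $V$ and the sets $S_l,S_l'$, the pair $(i,j_a)$ is uniform among at least $m^2/5$ pairs. So (10) gives $\mathbb E[\Delta_{ij_a}\mathbf 1_{\mathcal E}]\le C_2$.

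Call $j$ *hidden* if $\mathcal E$ holds, $\pi_i=\pi_j=1$ and $\Delta_{ij}\le100C_2$. At most $m/100$ weights differ from one. Each $j_a$ is therefore hidden with probability at least $0.96$.

For hidden $j$, let $U$ solve $\sum_l\beta_l^2\Phi_{S_l}U\Phi_{S_l'}=f_if_j^T$. Define $H_l$ to have entries $\beta_l\pi_v\pi_{v'}f_v^TUf_{v'}$ on $S_l\times S_l'$ and zeros elsewhere. Then (2) gives

$$
\sum_l\beta_lMH_lM^T=M_iM_j^T,\qquad\sum_l\|H_l\|_F^2\le\Delta_{ij}. \tag{11}
$$

If all the weighted columns vanish, (11) holds with $H_l=0$ and $\Delta_{ij}=0$.

*Step 5: the support cannot be found.* Set

$$
\tau=\min\Big\{\frac1{4\sqrt r},\ \sigma\sqrt{\frac{\log q}{200C_2}}\Big\}.
$$

Given the output $\hat\theta$ of a scheme, let $\hat j_a$ be the first index in $Q_a$ at which its entry is largest.

Fix $a$, and condition on everything except $j_a$ and the Gaussian entries. This fixes $MR\theta=M_i$ and the set of hidden indices. Since

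$$
R(xe_i^T)=I+r\tau^2e_ie_i^T-xe_i^T-e_ix^T,
$$

the observed matrix when $j_a=j$ is $G-\tau(M_iM_j^T+M_jM_i^T)$, where $G$ does not depend on $j$. Denote its law by $\mathbb P_j$, and the law of $G$ by $\mathbb P_0$.

For hidden $j$, (11) shows that $\mathbb P_j$ arises from $\mathbb P_0$ by shifting each $\Gamma_l$ by $-\tau H_l/\sigma$. The likelihood ratio of this Gaussian shift has second moment at most $e^{\tau^2\Delta_{ij}/\sigma^2}\le\sqrt q$. By the Cauchy–Schwarz inequality,

$$
\frac1q\sum_{j\in Q_a\text{ hidden}}\mathbb P_j\{\hat j_a=j\}
\le q^{-3/4}\sum_{j\in Q_a}\mathbb P_0\{\hat j_a=j\}^{1/2}\le q^{-1/4}.
$$

Removing the conditioning gives $\mathbb P\{\hat j_a=j_a\}\le0.04+q^{-1/4}\le0.1$.

By Markov's inequality, with probability at least $0.8$, at least half of the $r$ guesses are wrong. A wrong guess contributes at least $\tau^2/2$ to the squared error on $Q_a$. So $\|\hat\theta-\theta\|\ge\tau\sqrt r/2$ with probability at least $0.8$.

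By Step 2, a scheme of accuracy $\varepsilon$ has error at most $1.04\varepsilon$ with probability at least $0.89$. The two events intersect, and hence $\varepsilon\ge\tau\sqrt r/3$. The theorem follows from $\log q\ge cL$. ■

We can now combine the bounds.

**Theorem 4.** For sufficiently large $m$, $2\le s\le k\le m^{0.9}$ and $1\le d\le m/20$,

$$
\frac{c}{\sqrt{\log m}}\min\{1,\psi\}\le\varepsilon^*\le C\min\{1,\psi\}.
$$

**Proof.** For the upper bound, apply Theorem 1 with $\mu=1/2$, $\kappa=4$ and $\xi_t=0$. If its smallness condition fails, use the zero map.

For the lower bound, write (1) as $\psi=\psi_1+\psi_2$. Theorem 2 gives $\varepsilon^*\ge c\min\{1,\psi_1\}/\sqrt L$. There are three cases for $\psi_2$.

1. If $\sqrt{mL}\le d\le m/(3200L)$, apply Theorem 3 with $b=\min\{\lfloor k/2\rfloor,\lfloor d^2/(mL)\rfloor\}$. This choice gives $m\sqrt{sbL}/d^2\ge c\psi_2/\sqrt L$.
2. If $d<\sqrt{mL}$, use monotonicity and Theorem 3 with $b=1$ in dimension $\lceil\sqrt{mL}\rceil$. This gives $\varepsilon^*\ge c/\sqrt L$.
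3. If $d>m/(3200L)$, then $\psi_2/\psi_1\le m\sqrt{kL}/d^{3/2}\le C$, and Theorem 2 suffices. ■

**Corollary 1.** For $k=3s$, Theorem 4 holds with $\psi$ replaced by $smL/d^2+\sqrt{sL/d}$. In particular, if $s=m^{o(1)}$ and $d=\lfloor m^\beta\rfloor$ with fixed $0<\beta<1$, then

$$
\lim_{m\to\infty}\frac{\log(1/\varepsilon^*)}{\log m}=
\begin{cases}
0,&\beta\le1/2,\\
2\beta-1,&1/2\le\beta\le2/3,\\
\beta/2,&\beta\ge2/3.
\end{cases}
$$

**Proof.** With $u=\sqrt{smL}/d$ we have $\psi_2=u\min\{1,\sqrt3u\}$, so $\min\{1,\psi_2\}$ is comparable to $\min\{1,u^2\}$. Substituting $d=\lfloor m^\beta\rfloor$ gives the limit. ■

**Remark 4.** With the pilot $\hat R=0$, which ignores the sparsity of the regressors, (9) gives an error of order $u$. For $k=3s$, the search pilot squares this quantity until it meets the term $\sqrt{sL/d}$.

## 5. EXAMPLES

Two exact calculations show that the gain matrix and the independence of $M$ from the data cannot be dropped. In both, $d\le m/4$.

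**Example 1 (without the gain matrix).** Let $\hat\zeta_0=0$, and suppose the reconstruction depends only on $M$ and $\hat\zeta_t$. This includes the $\ell_1$ reconstruction of Chen et al. (2023) with any preset tolerance. We show that its accuracy cannot be below $1/7$.

For the systems and times in Remark 1,

$$
\hat\zeta_t=(MRM^T+D)^{-1}MR\theta,
$$

where $D\succ0$ does not depend on the instance. The numbers $\lambda_i=M_i^T(MM^T+D)^{-1}M_i$ lie in $[0,1]$ and sum to at most $d$. By the Sherman–Morrison formula, the instances

$$
(R,\theta)=(I+e_ie_i^T,\ ue_i)\quad\text{and}\quad(R,\theta)=(I,\ \varrho ue_i),\qquad\varrho=\frac2{1+\lambda_i},
$$

give the same $\hat\zeta_t$.

For uniform $i$, we have $\varrho\ge4/3$ with probability at least $1/2$. In that case no output has relative error below $1/7$ on both instances. The two success probabilities thus sum to at most $3/2$.

To remove the dependence of the second instance on $M$, draw $\log u$ uniformly from $[0,K]$. Replacing $\varrho u$ by $u$ changes its conditional law by at most $(\log2)/K$ in total variation. Accuracy below $1/7$ would then imply $1.8\le1.5+(\log2)/K$, which is false for large $K$.

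**Example 2 (regressors depending on $M$).** Fix any $M$, and let $\Pi$ project onto $\{z:Mz=0,\ z_1=0\}$. Its rank is at least $m/2$, so $\Pi_{jj}\ge1/2$ for some $j\ne1$. Put $X=e_1(\Pi e_j)^T/4$.

Since $XM^T=0$, Lemma 7 shows that the admissible instances $(I,e_j)$ and $(R(X),e_j+Xe_j)$ give the same state. Their parameters are at distance at least $1/8$ and have norms at most $1.04$. Every reconstruction therefore has relative error at least $1/17$ on one of them. In particular, no restricted isometry condition on a fixed $M$ makes the compression error uniformly small.

These examples are consistent with the bound of Chen et al. (2023), in which the restricted isometry constant is multiplied by a factor depending on the compressed regressors.

## 6. CONCLUDING REMARKS

For well-conditioned sparse regressors independent of the sensing matrix, and in the range of Theorem 4, we have determined the best worst-case compression error of compressed FFLS within a factor $O(\sqrt{\log m})$. The recursion itself needs no change, but the reconstruction must use the gain matrix. The lower bounds concern the current state of (3), and do not cover algorithms that store past states or other statistics.

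Three questions remain open: the exact logarithmic factors, the optimal dependence on $\kappa$, and whether the factor $\sqrt k$ lost by thresholding can be avoided in polynomial time.
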